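# Oracle inequalities for Mallows' $C_p$ along the Lasso and least angle regression paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove oracle inequalities for the $C_p$ rule that was proposed together with least angle regression (LAR), answering a question of Loubes and Massart (2004). The noise is Gaussian with known variance, and the mean and the design are arbitrary. For the Lasso, minimizing $C_p$ over the whole path gives a loss within a factor $1+\eta$ of the best loss on the path. The additive remainder is polylogarithmic in the number $p$ of predictors and doubly logarithmic in the condition number. On a finite grid, the condition number does not appear. For LAR we obtain a remainder of order $\log p$ and show that this order cannot be improved. As a consequence, soft thresholding tuned by Stein's unbiased risk estimate, with no hybrid correction, attains the exact minimax constant over $s$-sparse vectors whenever $s\to\infty$ and $s/p\to0$. The proofs use a change of variables that shrinks the fit and leaves the residual fixed.

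**Subject classification:** 62J05, 62J07, 62C20.

## 1 Introduction

This paper studies how well Mallows' $C_p$ chooses a point on a regularization path. We observe

$$y=\mu+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1.1}$$

where $\sigma$ is known and $\mu\in\mathbb R^n$ is arbitrary. We estimate $\mu$ using a fixed nonzero design $X=(x_1,\dots,x_p)\in\mathbb R^{n\times p}$, possibly with $p\gg n$. The Lasso (Tibshirani, 1996) has fit $\hat\mu_\lambda=X\hat\beta_\lambda$, where

$$\hat\beta_\lambda\in\arg\min_\beta\ \tfrac12\|y-X\beta\|^2+\lambda\|\beta\|_1 .\tag{1.2}$$

LAR (Efron et al., 2004) follows a similar path but never removes a variable. For a fit $\hat\mu$ that uses $k$ variables, the criterion is

$$C_p=\|y-\hat\mu\|^2-n\sigma^2+2\sigma^2k .\tag{1.3}$$

For the Lasso at a fixed $\lambda$, this is Stein's unbiased risk estimate (SURE).

The penalty in (1.3) has no factor $\log p$, and for subset selection it overfits severely (Birgé and Massart, 2001, 2007). Loubes and Massart (2004) argued heuristically, for orthogonal designs, that the shrinkage in LAR supplies the missing logarithm. They asked for rigorous oracle inequalities and listed the efficiency of $C_p$ in this setting as an open question. The difficulty is that $k$ is a discontinuous function of the data, and unbiasedness at each fixed tuning parameter says little about the minimizer.

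### 1.1 Contributions

Write $\ell=\log(ep)$ and let $0<\eta\le1$.

For the Lasso, the selected loss is at most $1+\eta$ times the smallest loss among the candidates, plus a remainder. On a grid of $N$ values, the expected remainder is $O(\sigma^2\ell\log(eN)/\eta)$ for every design (Theorem 4.1). On the whole path, which may have exponentially many knots, it is $O(\sigma^2\ell^3/\eta^2)$ plus a term doubly logarithmic in the condition number (Theorem 4.2). No sparsity, normalization or restricted eigenvalue assumption is used.

For LAR, we bound the optimism of the minimized criterion and prove an inequality of Birgé–Massart type, both for every design (Theorem 4.3). Whenever $C_p$ is unbiased, the selected risk is at most $1+\eta$ times the best risk plus $O(\sigma^2\ell/\eta)$. This covers the orthogonal case considered by Loubes and Massart, where we also show that a remainder of order $\sigma^2\ell$ is necessary (Theorem 4.4).

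### 1.2 Related work

Efron et al. (2004, Theorems 3 and 4) proved that $k$-step LAR has $k$ degrees of freedom for orthogonal designs and under their positive cone condition. Zou, Hastie and Tibshirani (2007) and Tibshirani and Taylor (2012) proved the corresponding unbiasedness for the Lasso at fixed $\lambda$. These results do not concern the selected fit.

Efficiency of $C_p$ for linear estimators is classical (Li, 1987; Kneip, 1994). For soft thresholding, Donoho and Johnstone (1995) obtained a remainder of order $\sigma^2\sqrt p$ up to logarithms, and they switched to a fixed threshold for sparse signals. Miolane and Montanari (2021) proved uniform consistency of SURE for the Lasso with independent Gaussian design entries and $p$ proportional to $n$, where the risk is of order $n\sigma^2$. Tibshirani and Rosset (2019) posed the general problem in terms of the excess optimism of SURE.

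The closest general result is that of Bellec and Zhang (2021), who use a second-order Stein formula to analyze selection from a finite family. Their remainders grow as a power of the number of candidates or involve the largest model size in the family. To our knowledge, no earlier result gives a polylogarithmic remainder for (1.3), even for orthogonal designs.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm and $X'$ for the transpose. Let $d$ be the rank of $X$, and let $\kappa$ be the ratio of its largest to its smallest nonzero singular value. The letters $C,c$ denote positive absolute constants, and $k\log(ep/k)$ is zero at $k=0$. For a fit $\hat\mu$, put

$$L=\|\hat\mu-\mu\|^2,\qquad Z=\langle\varepsilon,\hat\mu-\mu\rangle ,$$

with the same subscript as the fit. In Section 3, Lemma 4.1 and the appendices, we rescale so that $\sigma=1$.

### 1.4 Organization

Section 2 defines the procedures. Section 3 states three exponential bounds, and Section 4 turns them into oracle inequalities. Section 5 relates the argument to earlier techniques, and Section 6 lists what remains open. Background and proofs are in the appendices.

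## 2 A general description of the paths and the criterion

### 2.1 The Lasso path

Let $k_\lambda$ be the smallest support size of a solution of (1.2). When the solution is unique, this is its number of nonzero coefficients. Let $C_p(\lambda)$ be (1.3) evaluated at $(\hat\mu_\lambda,k_\lambda)$. We include the least squares endpoint $\lambda=0$. The criterion is lower semicontinuous and is constant for $\lambda\ge\|X'y\|_\infty$, so its minimum is attained. Throughout, any measurable minimizer may be used.

### 2.2 The LAR path

The following form of LAR is defined for every design. It is the usual algorithm when there are no ties.

**Algorithm 1 (LAR).** Start with $k=0$, $\lambda_0=\infty$, $P_0=0$ and $u_0=0$.

1. Put $r^{(k)}(\lambda)=(I-P_k)y+\lambda u_k$. Let $\lambda_{k+1}$ be the smallest $\lambda\in[0,\lambda_k]$ with $\|X'r^{(k)}(\lambda)\|_\infty\le\lambda$.
2. Record $r_k=r^{(k)}(\lambda_{k+1})$ and $\hat\mu_k=y-r_k$. Stop if $\lambda_{k+1}=0$.
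3. Among the pairs $(j,s)$, $s=\pm1$, with $sx_j'r_k=\lambda_{k+1}$ and $sx_j'u_k<1$, take the one with smallest $j$ and call it $(j_{k+1},s_{k+1})$.
4. Let $P_{k+1}$ be the projection onto the span of the selected columns. Let $u_{k+1}$ be the vector in this span with $x_{j_i}'u_{k+1}=s_i$ for $i\le k+1$. Increase $k$ and repeat.

A pair exists in step 3 by the minimality of $\lambda_{k+1}$. It satisfies

$$\lambda_{k+1}=\frac{sx_j'(I-P_k)y}{1-sx_j'u_k}>0,\tag{2.1}$$

so the selected columns are linearly independent. Almost surely the algorithm stops at $k=d$. Since $r^{(k)}(\lambda_k)=r_{k-1}$ and $P_iu_k=u_i$ for $i\le k$,

$$\hat\mu_k-\hat\mu_{k-1}=(\lambda_k-\lambda_{k+1})u_k,\qquad \langle u_i,u_k\rangle=\|u_i\|^2 .\tag{2.2}$$

In particular, any two increments of the path have a nonnegative inner product. We write $C_p(k)$ for (1.3) at $(\hat\mu_k,k)$, and $\hat k$ for a minimizer over $0\le k\le d$.

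### 2.3 The error of the criterion

For either path, expanding the square gives

$$C_p-(\|\varepsilon\|^2-n\sigma^2)=L-2(Z-\sigma^2k).\tag{2.3}$$

We therefore need an upper bound on $Z-\sigma^2k$ at the selected fit and a lower bound at its competitor.

## 3 Derivation of the exponential bounds

### 3.1 A fixed tuning parameter

For a nonempty polyhedron $Q$, let $\Pi_Q$ be the Euclidean projection and put $v_Q(w)=w-\Pi_Qw$. Let $c_Q(w)$ be the codimension of the face whose relative interior contains $\Pi_Qw$.

**Proposition 3.1.** *Let $w=w_0+\zeta$ with $\zeta\sim N(0,\tau^2I)$. For every fixed vector $a$ and every real $t<1$,*

$$\mathbb E\left[(1-t)^{c_Q(w)}\exp\left\{\frac{t\langle\zeta,v_Q(w)-a\rangle-\frac{t^2}2\|v_Q(w)-a\|^2}{\tau^2}\right\}\right]=1 .\tag{3.1}$$

For $K_\lambda=\{r:\|X'r\|_\infty\le\lambda\}$ we have $v_{K_\lambda}(y)=\hat\mu_\lambda$. Also $c_{K_\lambda}(y)=k_\lambda$ almost surely (Appendix A). Apply Markov's inequality to (3.1) with $a=\mu$ and parameters $t$ and $-t$, where $0<t\le1/2$. Each of the two inequalities

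$$(1-t)k_\lambda-\frac t2L_\lambda-\frac ut\ \le\ Z_\lambda\ \le\ (1+t)k_\lambda+\frac t2L_\lambda+\frac ut\tag{3.2}$$

then fails with probability at most $e^{-u}$.

### 3.2 All steps of LAR

A LAR fit is not given by a fixed projection. Even so, shrinking it preserves the history of the algorithm.

**Lemma 3.1.** *Let $0<t<1$ and $z=y-t\hat\mu_k(y)$. Then $\hat\mu_i(z)=(1-t)\hat\mu_i(y)$ for $0\le i\le k$.*

This yields a maximal inequality with no cost for the number of steps.

**Proposition 3.2.** *Let $0<t\le1/2$ and $u>0$. With probability at least $1-18e^{-u}$, the LAR fits satisfy*

$$Z_k\le(1+t)k+\tfrac32tL_k+u/t\qquad\text{for all }0\le k\le d .$$

### 3.3 The whole Lasso path

A fine grid does not directly control $k_\lambda$, which may drop on a very short interval. We show that such drops are small relative to a smoothed model size.

**Proposition 3.3.** *Suppose $d=n$. Let $0<t\le1/256$ and $\rho=(2p)^{-4/t}/\log(e\kappa)$. With probability at least $1-e^{-4p}-7p\rho$, we have $\|\varepsilon\|\le4\sqrt p$, and every $\lambda\ge0$ with $\|y-\hat\mu_\lambda\|\le8\sqrt p$ satisfies*

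$$Z_\lambda\le(1+3t)k_\lambda+\frac t2L_\lambda+\frac6t\log\frac1\rho .$$

The assumption $d=n$ will be met by projecting onto the column space.

## 4 Oracle inequalities and a lower bound

The bounds of Section 3 contain an error of order $tk$. The next lemma converts it into a small multiple of the loss.

**Lemma 4.1.** *Let $0<\eta\le1$, $t=\eta/(256\ell)$ and $x\ge1$. On an event $\Omega_x$ of probability at least $1-2e^{-x}$, the following hold for every $k$, every fit in the span of $k$ columns, and every $U\ge0$.*

1. *$Z^2\le\{8k\log(ep/k)+5x\}L$.*
2. *If $Z\le(1+3t)k+2tL+U$, then $Z-k\le\eta L/8+U+x$.*
3. *If $Z\ge(1-t)k-tL-U$, then $k-Z\le\eta L/8+2U+x$.*

In the next three theorems, $X$ and $\mu$ are arbitrary and $0<\eta\le1$.

**Theorem 4.1.** *Let $\hat\lambda$ minimize $C_p(\lambda)$ over a deterministic set $\Lambda$ of $N$ values. For $x\ge1$, with probability at least $1-4e^{-x}$,*

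$$L_{\hat\lambda}\le(1+\eta)\min_{\lambda\in\Lambda}L_\lambda+\frac{C\sigma^2\ell(\log N+x)}\eta .$$

*Consequently, $\mathbb EL_{\hat\lambda}\le(1+\eta)\mathbb E\min_{\lambda\in\Lambda}L_\lambda+C\sigma^2\ell\log(eN)/\eta$.*

**Theorem 4.2.** *Let $\hat\lambda$ minimize $C_p(\lambda)$ over all $\lambda\ge0$. With probability at least $1-p^{-2}$,*

$$L_{\hat\lambda}\le(1+\eta)\min_{\lambda\ge0}L_\lambda+C\sigma^2\left\{\frac{\ell^3}{\eta^2}+\frac{\ell\log\log(e\kappa)}\eta\right\}.$$

*The inequality also holds with expectations on both sides.*

**Remark 4.1.** The last term is absorbed by the first whenever $\kappa\le\exp(p^{10})$, for example. For such designs, $C_p$ is asymptotically efficient as soon as the oracle risk is of larger order than $\sigma^2\ell^3$. Any risk bound for a well-chosen $\lambda$ transfers to $\hat\lambda$ with the stated remainder. This includes the rate $\sigma^2s\log(ep/s)$ under restricted eigenvalue conditions (Bellec, Lecué and Tsybakov, 2018), which dominates the remainder when $s\ge\ell^2$.

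For LAR, let $\mathrm{df}_k=\mathbb EZ_k/\sigma^2$ denote the degrees of freedom.

**Theorem 4.3.** *The LAR fit selected by $C_p$ satisfies*

$$(1-\eta)\,\mathbb EL_{\hat k}\le\mathbb E\min_kC_p(k)+C\sigma^2\ell/\eta,\tag{4.1}$$

$$\mathbb EL_{\hat k}\le(1+\eta)\min_k\big\{\mathbb EL_k+2\sigma^2(k-\mathrm{df}_k)_+\big\}+C\sigma^2\ell/\eta,\tag{4.2}$$

$$\mathbb EL_{\hat k}\le\mathbb E\min_k\Big\{(1+\eta)L_k+\frac{C\sigma^2}\eta\Big(k\log\frac{ep}k+\ell\Big)\Big\}.\tag{4.3}$$

Inequality (4.1) bounds the excess optimism. In (4.2), the correction vanishes whenever $\mathrm{df}_k=k$, as it does for orthogonal designs and under the positive cone condition. Inequality (4.3) gives, for every design, the guarantee usually associated with a logarithmic penalty.

**Corollary 4.1.** *Let $X=I_p$, and let $R^*$ be the infimum over fixed thresholds of the risk of soft thresholding. Then*

$$\mathbb EL_{\hat k}\le R^*+C\sigma\sqrt{R^*\ell}+C\sigma^2\ell .$$

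*If $s\to\infty$ and $s/p\to0$, then*

$$\sup_{\|\mu\|_0\le s}\mathbb EL_{\hat k}\le(2+o(1))\,\sigma^2s\log(p/s).$$

The last expression is the asymptotic minimax risk (Donoho et al., 1992). The additive logarithm cannot be removed.

**Theorem 4.4.** *Let $X=I_p$ and $\mu=0$, so that the oracle loss is zero. For all sufficiently large $p$, $\mathbb EL_{\hat k}\ge c\,\sigma^2\log p$.*

For this design the two procedures select the same fit, so the lower bound also applies to the whole Lasso path.

## 5 Connections with Stein's identities and model selection

Formally expanding (3.1) at $t=0$ gives

$$\mathbb E(Z-k)=0,\qquad \mathbb E(Z-k)^2=\mathbb EL+\mathbb Ek .$$

These are the identities of Stein (1981) and of Bellec and Zhang (2021) for polyhedral projections. Identity (3.1) itself is an instance of the Gaussian change-of-variables formula (Ramer, 1974). For cones it is closely related to the Steiner formula of McCoy and Tropp (2014). The additional work here is to make the bound uniform along a path. The smoothed model size used for this purpose resembles the data-perturbation estimate of degrees of freedom of Ye (1998).

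Part 1 of Lemma 4.1 is the usual union bound of Gaussian model selection. Used alone, it calls for a penalty of order $k\log p$. We give it a weight of order $1/\log p$ and give the remaining weight to the exponential bound, whose coefficient of $k$ is nearly one. This is why the penalty $2\sigma^2k$ suffices.

## 6 Concluding remarks

The unmodified $C_p$ rule satisfies oracle inequalities with leading constant arbitrarily close to one along the Lasso path. The same holds along the LAR path whenever the criterion is unbiased.

Three questions remain open. For the whole Lasso path, we have not closed the gap between $\log p$ and $\log^3p$, or shown whether the term $\log\log(e\kappa)$ is needed. For LAR, we have not determined whether the correction in (4.2) can be dropped for general designs. Finally, the proofs require Gaussian noise with known variance.

## Appendices

### A Background on polyhedral projections

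Let $Q\subset\mathbb R^n$ be a nonempty polyhedron. For a face $F$, let $N_F$ be its normal cone. The convex sets $\operatorname{relint}F+N_F$ partition $\mathbb R^n$. On each of them $v_Q$ is affine, and its linear part is an orthogonal projection of rank $\operatorname{codim}F$. Moreover, $v_Q$ is 1-Lipschitz, $\nabla\operatorname{dist}^2(\cdot,Q)=2v_Q$, and

$$\Pi_Q\big(\Pi_Qw+b\,v_Q(w)\big)=\Pi_Qw\qquad(b\ge0).\tag{A.1}$$

The KKT conditions for (1.2) say that the residual is $\Pi_{K_\lambda}y$. They also say that a solution expresses the fit as a nonnegative combination of the tight normals $\pm x_j$. Carathéodory's theorem gives $k_\lambda\le c_{K_\lambda}(y)$. Within $\operatorname{relint}F+N_F$, the fit lies in the span of fewer than $\dim N_F$ columns only on a null set. Hence, for each fixed $\lambda$, equality holds almost everywhere; see also Tibshirani and Taylor (2012).

Fix $\rho>0$. Let $\xi\sim N(0,I_n)$ and $S\sim\mathrm{Unif}(0,\rho^2)$ be independent, and define

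$$\psi_Q(w)=\mathbb E\,c_Q(w+\sqrt S\xi).$$

Gaussian integration by parts gives

$$\frac{d}{ds}\,\mathbb E\operatorname{dist}^2(w+\sqrt s\xi,Q)=s^{-1/2}\,\mathbb E\langle\xi,v_Q(w+\sqrt s\xi)\rangle=\mathbb E\,c_Q(w+\sqrt s\xi).$$

Integrating over $0<s<\rho^2$, we obtain

$$\psi_Q(w)=\rho^{-2}\big\{\mathbb E\operatorname{dist}^2(w+\rho\xi,Q)-\operatorname{dist}^2(w,Q)\big\}.\tag{A.2}$$

The gradient of $\psi_Q$ is $2\rho^{-2}\mathbb E[v_Q(w+\rho\xi)-v_Q(w)]$, so $\psi_Q$ is $(2\sqrt n/\rho)$-Lipschitz.

We also use the following consequence of Laurent and Massart (2000, Lemma 1):

$$\mathbb P(\chi_m^2>2m+3u)\le e^{-u}\qquad(u>0).\tag{A.3}$$

### B Proofs

**Proof of Proposition 3.1.** By (A.1), the map

$$w\mapsto w-tv_Q(w)=\Pi_Qw+(1-t)v_Q(w)$$

is a bijection, with inverse $z\mapsto\Pi_Qz+v_Q(z)/(1-t)$. It is piecewise affine, with Jacobian determinant $(1-t)^{c_Q(w)}$ almost everywhere. Both properties also hold for its translate $T(w)=w-t(v_Q(w)-a)$.

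Let $g$ be the density of $w$. The left side of (3.1) is $\int g(Tw)\,|\det DT(w)|\,dw$, which equals one. ∎

**Proof of Lemma 3.1.** Quantities without an argument refer to $y$. We show by induction on $i\le k$ that

$$\lambda_{i+1}(z)=\lambda':=(1-t)\lambda_{i+1}+t\lambda_{k+1},$$

and that the next selected pair, if there is one, is the same for $z$ and $y$.

Suppose the claim holds for earlier indices. Then $\lambda'\le\lambda_i(z)$. Since $z=(1-t)y+tr_k$ and $P_ir_k=\lambda_{k+1}u_i$,

$$(I-P_i)z+\lambda'u_i=(1-t)r_i+tr_k .\tag{B.1}$$

At level $\lambda'$, the slack of the constraint $(j,s)$ for $z$ is therefore

$$(1-t)(\lambda_{i+1}-sx_j'r_i)+t(\lambda_{k+1}-sx_j'r_k).\tag{B.2}$$

Both terms are nonnegative, so $\lambda'$ is feasible. If $\lambda_{i+1}=0$, then $\lambda'=0$ is the smallest feasible level.

Otherwise, both terms vanish for $(j_{i+1},s_{i+1})$. The slack of this pair is strictly increasing in the level, because $s_{i+1}x_{j_{i+1}}'u_i<1$. Hence no smaller level is feasible. By (B.2), the pairs eligible for $z$ in step 3 form a subset of those eligible for $y$, and this subset contains $(j_{i+1},s_{i+1})$. The same pair is thus selected.

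Subtracting (B.1) from $z$ gives $\hat\mu_i(z)=(1-t)\hat\mu_i(y)$. ∎

**Proof of Proposition 3.2.** Discard the null set on which LAR stops before step $d$. Put $f_k=\hat\mu_k-\mu$ and

$$G_k=tZ_k-\tfrac12t^2L_k+k\log(1-t).$$

For an integer $B\ge1$ and a real $a$, let $E$ be the event that some $k$ has $t^2L_k\le B$ and $G_k\ge a$. We first prove

$$\mathbb P(E)\le(2B+1)e^{1-a}.\tag{B.3}$$

For $y\in E$, let $i(y)$ be the first index with $t^2L_i\le B$, and put $q(y)=\lfloor G_i\rfloor$. Let $\nu(y)$ be the first index $k$ such that

$$t^2L_k\le B,\qquad G_k-G_i>a-q-1 .\tag{B.4}$$

Any index witnessing $E$ satisfies (B.4), so $\nu$ exists. Also $G_\nu>a-1$. Define $T(y)=y-tf_{\nu(y)}(y)$.

Partition $E$ into finitely many Borel sets according to $\nu$ and the sequence of selected pairs. On each set, (2.1) shows that $\lambda_{\nu+1}$ is a linear function of $(I-P_\nu)y$, which is zero when $\nu=d$. Thus

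$$T(y)=(1-t)P_\nu y+t\lambda_{\nu+1}u_\nu+(I-P_\nu)y+t\mu$$

is affine and block triangular there, with determinant $(1-t)^\nu$. With $\varphi$ the standard Gaussian density,

$$e^{a-1}\mathbb P(E)\le\int_E e^{G_\nu}\varphi(y-\mu)\,dy=\int\varphi(w-\mu)\,\#\{y\in E:T(y)=w\}\,dw .\tag{B.5}$$

It remains to count preimages. Suppose $T(y)=T(\tilde y)$, with $j=\nu(y)\le k=\nu(\tilde y)$. Apply Lemma 3.1 to the common point $y-t\hat\mu_j(y)=\tilde y-t\hat\mu_k(\tilde y)$. It gives $\hat\mu_l(y)=\hat\mu_l(\tilde y)$ for all $l\le j$. Hence $i(y)=i(\tilde y)=:i$, and

$$\tilde y-y=t\Delta,\qquad \Delta=\hat\mu_k(\tilde y)-\hat\mu_j(\tilde y),\qquad\|\Delta\|\le2\sqrt B/t .$$

For $l\le j$ we have $G_l(\tilde y)-G_l(y)=t^2\langle\Delta,f_l\rangle$. This has two consequences. First,

$$|G_i(\tilde y)-G_i(y)|\le2B .$$

Second, by (2.2) applied to the path of $\tilde y$,

$$(G_j-G_i)(\tilde y)-(G_j-G_i)(y)=t^2\langle\Delta,\hat\mu_j-\hat\mu_i\rangle\ge0 .$$

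If $q(y)=q(\tilde y)$, the second inequality shows that $j$ satisfies (B.4) for $\tilde y$. Then $k=j$ and $\tilde y=y$. Distinct preimages therefore have distinct values of $q$, and the first inequality allows at most $2B+1$ such values. Now (B.5) gives (B.3).

Finally, if $G_k\ge u+t^2L_k$ for some $k$, then $E$ occurs with $B=\lfloor t^2L_k\rfloor+1$ and $a=u+B-1$. The probability of this is at most

$$\sum_{B\ge1}(2B+1)e^{2-B-u}\le18e^{-u}.$$

The proposition follows from $-\log(1-t)\le t(1+t)$ for $t\le1/2$. ∎

**Proof of Proposition 3.3.** Rescale $X$ so that its largest singular value is one. This only reparametrizes the path. Then $\|X'r\|_\infty\le\|r\|$ for every $r$, and $\|r\|\le\lambda\kappa\sqrt p$ for $r\in K_\lambda$.

Put $R=4\sqrt p$. Since $n=d\le p$, (A.3) gives $\mathbb P(\|\varepsilon\|>R)\le e^{-4p}$. The numerical estimates below use $\rho\le(2p)^{-1024}$. Take $S,\xi$ as in Appendix A, independent of $y$, and set

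$$\tilde y=y+\sqrt S\xi,\qquad\tilde\varepsilon=\tilde y-\mu .$$

Given $S$, the vector $\tilde\varepsilon$ is $N(0,(1+S)I)$.

*Step 1: rounding.* Let $\Lambda$ consist of zero and the numbers $2R(1+\rho^2)^{-i}$, $i=0,1,\dots$, down to the first one that is at most $\rho^2/(\kappa\sqrt p)$. Since $\log\kappa\le1/\rho$,

$$|\Lambda|\le3+2\rho^{-2}\log(8p\kappa/\rho^2)\le\rho^{-4}.$$

Consider $\lambda$ whose residual $r=y-\hat\mu_\lambda$ satisfies $\|r\|\le2R$. The path is constant above $\|X'y\|_\infty$, so we may assume $\lambda\le\|X'y\|_\infty$. Then $\lambda=\|X'r\|_\infty\le2R$.

Let $\bar\lambda$ be the largest element of $\Lambda$ not exceeding $\lambda$. Put

$$\bar r=(\bar\lambda/\lambda)r,\qquad\bar y=\hat\mu_\lambda+\bar r,$$

with $\bar r=0$ if $\lambda=0$. The KKT conditions show that the fit at $(\bar y,\bar\lambda)$ is exactly $\hat\mu_\lambda(y)$.

If $\bar\lambda>0$, then $1-\bar\lambda/\lambda\le\rho^2$. If $\bar\lambda=0$, then $\|r\|\le\rho^2$. In either case, since the fit is 1-Lipschitz in the data,

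$$\|\hat\mu_{\bar\lambda}(y)-\hat\mu_\lambda(y)\|\le\|y-\bar y\|\le2R\rho^2\le\rho .\tag{B.6}$$

*Step 2: comparison with a face.* Let $A$ be the support of a sparsest solution at $\lambda$, with signs $s_j$. Let $P_A$ be the projection onto the span of its columns. Define

$$F=\{w\in K_{\bar\lambda}:x_j'w=\bar\lambda s_j\text{ for }j\in A\},\qquad Q=F+\operatorname{span}\{x_j:j\in A\}.$$

Then $\bar r\in F$ and $\bar y\in Q$, so $\operatorname{dist}(y,Q)\le\rho$. Because $P_A$ is constant on $F$,

$$\begin{aligned}\operatorname{dist}^2(\bar y+\rho\xi,K_{\bar\lambda})&\le\operatorname{dist}^2(\bar y+\rho\xi,F)\\&=\|\hat\mu_\lambda+\rho P_A\xi\|^2+\operatorname{dist}^2(\bar y+\rho\xi,Q).\end{aligned}$$

Also $\operatorname{dist}^2(\bar y,K_{\bar\lambda})=\|\hat\mu_\lambda\|^2$. Hence (A.2) gives $\psi_{K_{\bar\lambda}}(\bar y)\le k_\lambda+\psi_Q(\bar y)$. Moving from $\bar y$ to $y$ changes either function $\psi$ by at most $4R\sqrt n\rho\le1$. Therefore

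$$\psi_{K_{\bar\lambda}}(y)\le k_\lambda+\psi_Q(y)+2 .\tag{B.7}$$

*Step 3: faces of high codimension are rarely close.* We claim that for any fixed nonempty polyhedron $Q$ and any $b\ge0$,

$$\mathbb P\big(\|\varepsilon\|\le R,\ \operatorname{dist}(y,Q)\le\rho,\ \psi_Q(y)>b+2\big)\le ep\,\rho^{b/2}.\tag{B.8}$$

Since $c_Q\le p$ and $p\,\mathbb P(\|\xi\|>R)\le1$,

$$\psi_Q(y)\le b+1+p\,\mathbb P\big(c_Q(\tilde y)>b,\ \|\xi\|\le R\mid y\big).$$

On the event in (B.8), this conditional probability exceeds $1/p$. The left side of (B.8) is thus at most $p\,\mathbb P(D)$, where

$$D=\{c_Q(\tilde y)>b,\ \|v_Q(\tilde y)\|\le2R\rho,\ \|\tilde\varepsilon\|\le2R\}.$$

Apply Proposition 3.1 given $S$, with $a=0$ and parameter $-\rho^{-1/2}$. On $D$, the first factor in (3.1) is at least $\rho^{-b/2}$. The exponent is at least $-4R^2\sqrt\rho-2R^2\rho\ge-1$. Hence $\mathbb P(D)\le e\rho^{b/2}$, which proves (B.8).

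The polyhedron of Step 2 is determined by $\bar\lambda$ and a signed support. There are at most $\rho^{-4}(2p)^k$ such polyhedra with $|A|=k$. Apply (B.8) to each nonempty one with $b=tk+10$. Since $\rho^{t/2}\le(2p)^{-2}$, the sum of the bounds is at most

$$ep\rho\sum_{k\ge0}(2p\rho^{t/2})^k\le2ep\rho .$$

Outside this exceptional event, and when $\|\varepsilon\|\le R$, inequality (B.7) gives

$$\psi_{K_{\bar\lambda}}(y)\le(1+t)k_\lambda+14\tag{B.9}$$

simultaneously for all $\lambda$ considered in Step 1.

*Step 4: the smoothed exponential bound.* For fixed $\bar\lambda\in\Lambda$, put $\tilde f=\hat\mu_{\bar\lambda}(\tilde y)-\mu$ and

$$V=\frac{\langle\tilde\varepsilon,\tilde f\rangle-\frac t2\|\tilde f\|^2}{1+S},\qquad \tilde G=tV+c_{K_{\bar\lambda}}(\tilde y)\log(1-t).$$

Proposition 3.1 gives $\mathbb Ee^{\tilde G}=1$. By Jensen's inequality, $\mathbb E\exp\{\mathbb E(\tilde G\mid y)\}\le1$. Thus, with probability at least $1-\rho$, every $\bar\lambda\in\Lambda$ satisfies

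$$\mathbb E(V\mid y)\le(1+t)\psi_{K_{\bar\lambda}}(y)+\frac5t\log\frac1\rho .\tag{B.10}$$

Now let $\bar\lambda$ be the rounding of $\lambda$, and put $f=\hat\mu_\lambda-\mu=\varepsilon-r$. When $\|\varepsilon\|\le R$, we have $\|f\|\le3R$. By (B.6), both $\|\tilde\varepsilon-\varepsilon\|$ and $\|\tilde f-f\|$ are at most $\delta=\rho(1+\|\xi\|)$. Therefore

$$\big|V-(Z_\lambda-\tfrac t2L_\lambda)\big|\le10R\delta+2\delta^2+12R^2\rho^2 .$$

The expectation of the right side is less than one. Combining this with (B.9) and (B.10) gives

$$Z_\lambda\le(1+t)^2k_\lambda+\frac t2L_\lambda+22+\frac5t\log\frac1\rho ,$$

which implies the assertion. The total failure probability is at most $e^{-4p}+2ep\rho+\rho\le e^{-4p}+7p\rho$. ∎

**Proof of Lemma 4.1.** For a set $A$ of $k$ columns, let $\Pi_A$ be the projection onto the span of these columns and $\mu$. Its rank is at most $k+1$. Apply (A.3) with $u=\log\binom pk+k+x$ and sum over all $A$. Outside an event of probability at most $\sum_{k\ge0}e^{-k-x}\le2e^{-x}$,

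$$\|\Pi_A\varepsilon\|^2\le8k\log(ep/k)+5x\qquad\text{for all }A .$$

Part 1 follows by Cauchy–Schwarz. Using $\sqrt{ab}\le a/(16\ell)+4\ell b$, it implies

$$Z\le k/2+4\ell L+x .\tag{B.11}$$

For part 2, average its hypothesis and (B.11) with weights $1-6t$ and $6t$. The coefficient of $k$ is $1-18t^2\le1$. The coefficient of $L$ is at most $26t\ell\le\eta/8$.

For part 3, rewrite (B.11) as $k\le2(k-Z)+8\ell L+2x$. Substituting into $k-Z\le tk+tL+U$ gives

$$(1-2t)(k-Z)\le9t\ell L+2tx+U .$$

The conclusion follows because $1-2t\ge1/2$. ∎

We record one consequence. Work on $\Omega_x$. Suppose the selected fit, with loss $\hat L$, satisfies the hypothesis of part 2. Suppose a competitor, with loss $L$, satisfies that of part 3. Then (2.3) gives $(1-\eta/4)\hat L\le(1+\eta/4)L+6U+4x$, and hence

$$\hat L\le(1+\eta)L+8U+6x .\tag{B.12}$$

**Proof of Theorem 4.1.** Take $t$ from Lemma 4.1. Apply both sides of (3.2) to every $\lambda\in\Lambda$, with $u=\log N+x$. Then (B.12) holds with $U=u/t$, outside an event of probability at most $4e^{-x}$. Integrating over $x$ gives the bound in expectation. ∎

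**Proof of Theorem 4.2.** Project $y$ and $\mu$ onto the column space of $X$. The fits and the minimizers of $C_p$ are unchanged, and every loss decreases by the same nonnegative constant. It therefore suffices to treat $d=n$.

Take $t$ from Lemma 4.1, and take $\rho$, $R$ and $\Lambda$ from Proposition 3.3 and its proof. Put $x=\log(1/\rho)$ and $U=6x/t$. Intersect three events:

- the event of Proposition 3.3;
- the event $\Omega_x$;
- the event that the lower bound in (3.2) holds on all of $\Lambda$ with $u=5x$.

The total failure probability is at most $e^{-4p}+10p\rho\le p^{-2}$.

Comparison with $\lambda=0$ gives $\|y-\hat\mu_{\hat\lambda}\|^2\le2n$. Thus Proposition 3.3 applies to $\hat\lambda$.

Let $\lambda^*$ minimize the loss. Since $L_{\lambda^*}\le L_0=\|\varepsilon\|^2\le R^2$, its residual has norm at most $2R$. By (B.6), some point of $\Lambda$ has loss at most $L_{\lambda^*}+1$. Use this point as the competitor in (B.12). The remainder is at most

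$$\frac Ct\log\frac1\rho=C\left\{\frac{4\log(2p)}{t^2}+\frac{\log\log(e\kappa)}t\right\},$$

which has the stated order.

For the expectation, note that $L_{\hat\lambda}\le2\|\varepsilon\|^2+4n$ always holds. The second moment of this bound is at most $Cp^2$. By Cauchy–Schwarz, the exceptional event contributes at most $C$. ∎

**Proof of Theorem 4.3.** Take $t$ from Lemma 4.1 and apply Proposition 3.2 with $u=x$. By part 2 of the lemma and (2.3), with probability at least $1-20e^{-x}$,

$$(1-\eta/4)L_{\hat k}\le\min_kC_p(k)-(\|\varepsilon\|^2-n)+C\ell x/\eta .\tag{B.13}$$

Integrate over $x\ge1$ and use $\mathbb E\|\varepsilon\|^2=n$. This gives (4.1), in fact with $1-\eta/4$ on the left. Since $\mathbb EC_p(k)=\mathbb EL_k+2(k-\mathrm{df}_k)$, inequality (4.2) follows.

On the same event, part 1 of the lemma gives, for every $k$,

$$L_k-2Z_k+2k\le(1+\eta/4)L_k+\frac4\eta\{8k\log(ep/k)+5x\}+2k .$$

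Insert this into (B.13) using (2.3), divide by $1-\eta/4$, and integrate over $x$ to obtain (4.3). ∎

**Proof of Corollary 4.1.** For $X=I_p$, the fit $\hat\mu_k$ is soft thresholding at the $(k+1)$th largest $|y_j|$, or at zero when $k=p$. Between consecutive knots, the support size is constant and the residual norm increases with the threshold. Hence $\min_kC_p(k)\le C_p(\lambda)$ for every $\lambda$. Stein's formula gives $\mathbb E\min_kC_p(k)\le R^*$.

Applying (4.1) with $\eta/2$ yields $\mathbb EL_{\hat k}\le(1+\eta)R^*+C\ell/\eta$. Optimizing over $\eta\in(0,1]$ proves the first claim.

The risk of soft thresholding in one coordinate is at most $1+\lambda^2$ (Donoho and Johnstone, 1994). At mean zero it equals $2\int_0^\infty u^2\varphi(u+\lambda)\,du\le e^{-\lambda^2/2}$. Taking $\lambda^2=2\log(p/s)$ gives

$$R^*\le2s\log(p/s)+2s$$

for every $s$-sparse mean. Finally, $\ell=\log(p/s)+\log(es)=o(s\log(p/s))$. ∎

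**Proof of Theorem 4.4.** We use the exponential spacings of the knots, which also underlie the covariance test of Lockhart et al. (2014). Here $\lambda_i$ is the $i$th largest $|y_j|$. The hazard function $h$ of $|N(0,1)|$ satisfies $z\le h(z)\le z+1/z$. By Rényi's representation of exponential order statistics, the variables

$$E_i=i\int_{\lambda_{i+1}}^{\lambda_i}h(z)\,dz$$

are independent standard exponentials. Put $W_k=\sum_{i\le k}(1-E_i)$. Since $C_p(i)-C_p(i-1)=2-i(\lambda_i^2-\lambda_{i+1}^2)$, for $k<p$ we have

$$2W_k\le C_p(k)-C_p(0)\le2W_k+2\lambda_{k+1}^{-2}(k-W_k).\tag{B.14}$$

Let $m=\lceil\log^2p\rceil$, and consider the three events

$$\max_{k\le m}|W_k|\le2\sqrt m,\qquad W_{2m}-W_m\le-10\sqrt m,\qquad \log p\le\lambda_{2m+1}^2\le\lambda_1^2\le4\log p .$$

The first has probability at least $3/4$ by Kolmogorov's inequality. The second is independent of the first and has a positive limiting probability by the central limit theorem. The third has probability tending to one by Gaussian tail bounds and binomial concentration. Their intersection therefore has probability at least $c$ for large $p$.

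On this intersection, (B.14) gives $C_p(k)-C_p(0)\ge-4\sqrt m$ for $k\le m$, whereas

$$C_p(2m)-C_p(0)\le2\Big(1-\frac1{\log p}\Big)W_{2m}+\frac{4m}{\log p}\le(-12+o(1))\sqrt m .$$

Thus $\hat k>m$. Moreover,

$$\|\hat\mu_m\|_1=\sum_{i\le m}i(\lambda_i-\lambda_{i+1})\ge\frac{\sum_{i\le m}E_i}{2\sqrt{\log p}+1}\ge\frac{m-2\sqrt m}{2\sqrt{\log p}+1}.$$

At $\mu=0$ the loss increases along the path. Hence, on this event and for large $p$,

$$L_{\hat k}\ge\|\hat\mu_m\|_1^2/m\ge\tfrac15\log p .\qquad∎$$
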